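# Rigidity of the KKT point embedding principle for homogeneous neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The KKT point embedding principle of Zhang, Zhang and Luo states that splitting neurons or channels sends Karush–Kuhn–Tucker (KKT) points of a max-margin problem to KKT points of a wider network, whatever the data. We prove the converse. Consider ReLU or leaky ReLU networks of any depth, fully-connected or convolutional without padding, in which the input and all hidden layers except possibly the last have width at least two. A linear map between two such networks preserves KKT points if and only if it is a composition of splittings and permutations. Datasets with one sample already force this conclusion, and neither isometry nor output preservation is assumed. A continuous KKT preserving map that is differentiable at the origin can be deformed to a splitting and preserves the normalized margin. For fully-connected tanh, GELU or SiLU networks with widths at least two, only trivial linear embeddings exist. Finally, for the ReLU-type networks above, splittings are the only injective linear maps that preserve gradient flow trajectories.

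## 1 Introduction

Once it separates the training data, gradient flow on a homogeneous classifier approaches the KKT directions of a minimum-norm margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). One can therefore compare networks of different widths by comparing their KKT points. J. Zhang et al. (2025) showed that neuron and channel splitting carry these points from a narrow network to a wide one, for every dataset.

Which other maps do this? A linear map between parameter spaces could mix layers, transpose weights, move filter entries or change the norm. The equivalence theorem of J. Zhang et al. (2025, Theorem 4.5) proposes a criterion in terms of outputs and subdifferentials, but does not identify the maps that satisfy it. Its necessity direction is argued by supposing that KKT points are sufficiently well distributed, and is false as stated (Examples A.2 and A.3).

This paper determines the maps explicitly. Our contributions are the following.

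1. **Classification.** For deep ReLU and leaky ReLU networks, the KKT point preserving linear maps are exactly the splittings (Theorem 4.4). The same theorem gives a correct subdifferential criterion. Sufficiency is proved without assuming a chain rule, and allows biases (Proposition 4.3).
2. **Nonlinear maps and other activations.** A nonlinear embedding that is continuous, and differentiable at the origin, has a splitting as its derivative there and cannot change the margin (Theorem 4.7). For the usual smooth activations, no linear embedding splits a neuron (Theorem 4.8). Together with Proposition 4.3, this addresses the question on non-homogeneous networks raised by J. Zhang et al. (2025).
3. **Dynamics.** Splittings are also the only injective linear maps that carry gradient flow trajectories to gradient flow trajectories (Theorem 5.1).

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 state the static and dynamic results, and Section 6 lists what remains open. Complete proofs are in the appendices.

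## 2 Related work

**Embeddings between networks.** Embedding critical points by replicating units goes back to Fukumizu and Amari (2000). It was developed by Fukumizu et al. (2019), Simsek et al. (2021) and Y. Zhang et al. (2021a,b). Its effect on stationarity and local minimality in shallow networks is studied by Wu et al. (2024) and Ding et al. (2026). The work closest to ours is J. Zhang et al. (2025). The notion of a KKT point preserving map, the isometric splittings and the idea that they transport trajectories are all theirs.

**Completeness results.** For unconstrained losses, L. Zhang et al. (2025) show that the known embeddings do not produce all sample-independent lifted critical points. Zhao et al. (2025) prove that symmetries induce all data-independent invariant manifolds of generic analytic two-layer networks. Godfrey et al. (2022) compute the linear maps that intertwine an activation. Ramakrishnan (2026) and Gegenfurtner et al. (2026) study the parameters that represent the same ReLU function. These works do not classify KKT point preserving maps. Our hypothesis constrains a map only at KKT points, and does not ask it to preserve the function or to act layer by layer.

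**Structure of KKT points.** We use balancedness identities of the kind found by Du et al. (2018). We also use aligned rank-one weights, which appear in Ji and Telgarsky (2019), Ergen and Pilanci (2021) and, in the closest form, Kumar and Haupt (2024). Lemma B.1 is a one-sample version of that structure. The new steps are the rigidity of linear maps on these points (Lemma B.2) and its extension to convolutions. Lemma B.2 is in the spirit of the rank-one preserver theorem of Marcus and Moyls (1959).

## 3 Preliminaries

**Basic notations.** Norms are Euclidean or Frobenius, and inequalities between arrays are entrywise. The Clarke subdifferential with respect to the parameters is $\partial^\circ$. The function $\delta_p$ equals one at $p$ and zero elsewhere. The zero vector counts as parallel to every vector.

**Definition 3.1 (Network).** Fix a depth $L\ge2$, widths $m_0,\dots,m_L$ with $m_L=1$, and finite nonempty filter supports $S_1,\dots,S_L\subset\mathbb Z^d$. The parameter is $\theta=(W_1,\dots,W_L)$, where $W_l=(W_{l,s})_{s\in S_l}$ and $W_{l,s}\in\mathbb R^{m_l\times m_{l-1}}$. For an input $x:\mathbb Z^d\to\mathbb R^{m_0}$, set
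$$h_0=x,\qquad z_l(p)=\sum_{s\in S_l}W_{l,s}h_{l-1}(p+s),\qquad h_l=\sigma(z_l),\qquad \Phi(\theta;x)=z_L(0).$$

Only the values of $x$ on $S_1+\dots+S_L$ matter. Taking every $S_l=\{0\}$ gives a fully-connected network. In general $m_l$ counts channels, and the definition covers unpadded convolutions with any strides and dilations, followed by dense layers. A stride dilates the later supports, and the support of a dense layer is the whole remaining feature map.

**Definition 3.2 (KKT points).** For a dataset $\mathcal D=\{(x_k,y_k)\}_{k=1}^n$ with $y_k=\pm1$, put $q_k(\theta)=y_k\Phi(\theta;x_k)$. The problem $P_\Phi$ minimizes $\frac12\|\theta\|^2$ subject to $q_k(\theta)\ge1$ for all $k$. A feasible $\theta$ is a KKT point if there are $\lambda_k\ge0$ such that
$$\theta\in\sum_k\lambda_k\,\partial^\circ q_k(\theta),\qquad \lambda_k\,(q_k(\theta)-1)=0.$$

A KKT point is nonzero, so some constraint is active. Its normalized margin $\min_k q_k(\theta)/\|\theta\|^L$ is therefore $\|\theta\|^{-L}$.

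**Definition 3.3 (KKT point preserving map).** A map $T$ from the parameters of $\Phi$ to those of $\tilde\Phi$ is KKT point preserving if, for every dataset, it sends every KKT point of $P_\Phi$ to a KKT point of $P_{\tilde\Phi}$.

**Gradient flow.** Given a $\mathcal C^1$ loss $\ell$, let $\mathcal L=\sum_k\ell\circ q_k$. A trajectory is a locally absolutely continuous curve with $\dot\theta(t)\in-\partial^\circ\mathcal L(\theta(t))$ for almost every $t\ge0$.

## 4 Rigidity of KKT point embeddings: Static setting

**Assumption 4.1 (Static setting).**

- (A1) $\Phi$ and $\tilde\Phi$ have the same depth, supports, input width and activation.
- (A2) $\sigma(z)=\max(z,\beta z)$ with $0\le\beta<1$.
- (A3) $m_0,\dots,m_{L-2}\ge2$.

There is no condition on $m_{L-1}$ or on the hidden widths $\tilde m_l$ of $\tilde\Phi$.

### 4.1 The classification theorem

**Definition 4.2 (Splitting).** For matrices $C_l\in\mathbb R^{\tilde m_l\times m_l}$ with $C_0=I$ and $C_L=1$, define
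$$(T_C\theta)_{l,s}=C_lW_{l,s}C_{l-1}^\top .$$
We call $T_C$ a splitting if $C_l\ge0$ and $C_l^\top C_l=I$ for all $l$.

Nonnegative orthogonal columns have disjoint supports. Column $j$ of $C_l$ thus lists coefficients $c_i\ge0$ with $\sum c_i^2=1$ by which unit $j$ is divided. Splittings are exactly the compositions of permutations with the neuron and channel splittings of J. Zhang et al. (2025).

We first give a form of their sufficiency result that needs no chain rule hypothesis. It holds for a larger class of networks.

**Proposition 4.3 (Splittings transport subgradients).** Write feature maps as matrices with one row per channel, and consider layers
$$z_l=\sum_sW_{l,s}h_{l-1}Q_{l,s}+b_l\mathbf 1^\top,\qquad h_l=\sigma_l(z_l).$$
Here the $Q_{l,s}$ are arbitrary fixed matrices, each bias is optional, and each $\sigma_l$ is positively 1-homogeneous. Let $T$ be a splitting, acting on biases by $b_l\mapsto C_lb_l$. Then $T$ is an isometry and preserves the output.

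Moreover, let $G=F(\Phi(\cdot;x_1),\dots,\Phi(\cdot;x_n))$ with $F\in\mathcal C^1$, and define $\tilde G$ likewise. Then
$$T\,\partial^\circ G(\theta)\subseteq\partial^\circ\tilde G(T\theta)\quad\text{for all }\theta.$$
In particular, $T$ is KKT point preserving.

*Proof.* See Appendix B.1. ∎

The matrices $Q_{l,s}$ can encode padding and average pooling. Our main result is the converse for the networks of Definition 3.1.

**Theorem 4.4 (Classification of KKT point embeddings).** Under Assumption 4.1, the following are equivalent for a linear map $T$.

1. $T$ is KKT point preserving.
2. $T$ preserves KKT points for every dataset consisting of one sample.
3. $T$ is a splitting.
4. For all $\theta$ and $x$, $\tilde\Phi(T\theta;x)=\Phi(\theta;x)$ and $T\,\partial^\circ\Phi(\theta;x)\subseteq\partial^\circ\tilde\Phi(T\theta;x)$.

*Proof.* The main implication is $2\Rightarrow3$. One-sample KKT points of a fully-connected network are chains of rank-one matrices. We show that a linear map which preserves such chains and fixes their ends must act on each hidden layer by an isometry. For a convolutional network, an input supported at a corner of the receptive field reduces the problem to the fully-connected case. Balancedness then determines $T$ at the other filter positions. The full argument is in Appendices B.2 and B.3. ∎

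**Corollary 4.5 (Existence and symmetries).** Under Assumption 4.1, every KKT point preserving linear map is an isometry. Such a map exists if and only if $\tilde m_l\ge m_l$ for all $l$. When the widths agree, these maps are exactly the permutations of hidden units.

*Proof.* A nonnegative $\tilde m_l\times m_l$ matrix with orthonormal columns exists exactly when $\tilde m_l\ge m_l$. If it is square, it is a permutation matrix. ∎

**Remark 4.6 (Sharpness).** The inclusion in condition 4 cannot be replaced by equality, even up to a positive factor (Example A.2). Assumption (A3) cannot be removed at any depth (Example A.3).

The classification also fails for some kinds of padding. Suppose the convolutions are circular and the filters cover the whole image. Shifting all first-layer filters by one pixel, and all second-layer filters by the opposite amount, is an orthogonal symmetry of $\Phi$. It preserves KKT points and is not a splitting.

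### 4.2 Applications: nonlinear maps and smooth activations

Nonlinear embeddings exist, since the splitting coefficients may depend on $\theta$. Theorem 4.4 constrains them too.

**Theorem 4.7 (Nonlinear embeddings).** Under Assumption 4.1, let $T$ be a continuous KKT point preserving map that is differentiable at $0$. Then $T(0)=0$, and $T_0=DT(0)$ is a splitting.

For every dataset and every KKT point $\theta$, a path of KKT points of $P_{\tilde\Phi}$ joins $T(\theta)$ to $T_0\theta$, and $\|T(\theta)\|=\|\theta\|$. In particular, $T$ preserves the normalized margin of KKT points, and $\tilde m_l\ge m_l$ for all $l$.

*Proof.* See Appendix B.4. ∎

Definitions 3.2 and 3.3 also make sense without homogeneity. In that setting the same rigidity argument rules out splitting.

**Theorem 4.8 (No splitting for smooth activations).** Let $\Phi,\tilde\Phi$ be fully-connected and satisfy (A1), with $m_0,\dots,m_{L-1}\ge2$. Suppose $\sigma$ is real analytic on $\mathbb R$ and nonlinear, with $\sigma(0)=0$ and $\sigma'(0)\ne0$.

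A linear map is KKT point preserving if and only if it equals $T_C$, where the columns of each $C_l$ are distinct standard basis vectors up to sign, and negative signs occur only if $\sigma$ is odd.

*Proof.* See Appendix B.5. ∎

For GELU and SiLU, one can therefore only permute neurons and add zero neurons. For tanh, one can also flip signs.

**Remark 4.9 (Powers).** The condition $\sigma'(0)\ne0$ cannot be omitted. Take two layers and $\sigma(z)=z^p$ with an integer $p\ge2$. Replace every neuron by $k$ copies, scaling all weights by $c=k^{-1/(p+1)}$. The output is unchanged and $\nabla\tilde\Phi(T\theta;x)=c^{p-1}T\nabla\Phi(\theta;x)$, so this map preserves KKT points.

## 5 Connection to training dynamics

J. Zhang et al. (2025) relate the trajectories of the two networks under chain rule and uniqueness assumptions. The first part of the next theorem is the form of their statement that holds without these assumptions. The second part is its converse.

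**Theorem 5.1 (Classification of trajectory preserving maps).** Suppose Assumption 4.1 holds.

1. For every $\mathcal C^1$ loss and every dataset, a splitting $T$ sends each trajectory $\theta(t)$ to a trajectory $T\theta(t)$. If $\theta(t)\ne0$ for large $t$, then $T$ maps the $\omega$-limit set of $\theta(t)/\|\theta(t)\|$ onto that of $T\theta(t)/\|T\theta(t)\|$.
2. Let $\ell$ be the exponential or logistic loss. If an injective linear map sends trajectories to trajectories for every one-sample dataset, then it is a splitting.

*Proof.* Part 1 follows from Proposition 4.3. For part 2, each one-sample KKT point generates a trajectory along a ray. Matching the speeds along this ray and its image gives condition 2 of Theorem 4.4. Details are in Appendix C. ∎

## 6 Conclusion

Under Assumption 4.1, neuron and channel splitting account for every data-independent linear embedding of KKT points, and for every injective linear embedding of trajectories. Splitting remains valid with biases, but has no linear counterpart for the smooth activations of Theorem 4.8. Several cases are not settled here.

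- Does the classification hold with zero padding or pooling, or for convolutional networks with one input channel? Our proof uses a corner pixel with at least two channels.
- What are all the embeddings of deep networks with power activations? By Remark 4.9, they need not be isometric.

## A Mathematical preliminaries and examples

We use three standard facts.

- **(F1)** For locally Lipschitz $f$, the set $\partial^\circ f(\theta)$ is the convex hull of the limits of $\nabla f(\theta_j)$ over differentiability points $\theta_j\to\theta$. Excluding any null set of points does not change it (Clarke, 1983, Theorem 2.5.1). The map $\partial^\circ f$ is locally bounded and has closed graph.
- **(F2)** If $f$ is also semialgebraic and $\gamma$ is absolutely continuous, then for almost every $t$ we have $(f\circ\gamma)'(t)=\langle g,\dot\gamma(t)\rangle$ for all $g\in\partial^\circ f(\gamma(t))$ (Davis et al., 2020, Theorem 5.8).
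- **(F3)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set has null boundary. Any two points of one of its connected components are joined within it by a continuous path that is $\mathcal C^1$ outside finitely many times (Bochnak et al., 1998, Chapter 2).

**Lemma A.1 (Subgradient identities).** Let $\sigma(z)=\max(z,\beta z)$ with $0\le\beta\le1$, and let $g\in\partial^\circ\Phi(\theta;x)$.

1. We have $\langle g_l,W_l\rangle=\Phi(\theta;x)$ for every $l$, and $g_{L,s}=h_{L-1}(s)^\top$.
2. If $x=v\delta_p$ with $v\neq0$, the rows of every $g_{1,s}$ are parallel to $v$.
3. In a fully-connected network, $\|h_{l-1}\|^2g_l=g_lh_{l-1}h_{l-1}^\top$. For each hidden neuron, the pairing of $g$ with $\theta$ over its incoming weights equals the pairing over its outgoing weights.

Consequently, at a KKT point $\|W_l\|^2=\sum_k\lambda_k$ for every $l$. In the fully-connected case, each hidden neuron also has equal incoming and outgoing norms.

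*Proof.* Each assertion is an affine equation in $g$ whose coefficients are continuous in $\theta$. By (F1), it suffices to check it at differentiability points.

Part 1 expresses 1-homogeneity in $W_l$ and linearity in $W_L$. Part 2 holds because $\Phi$ depends on $W_{1,s}$ only through $W_{1,s}v$. In part 3, $\Phi$ depends on $W_l$ only through $W_lh_{l-1}$. It is also unchanged when a neuron's incoming weights are multiplied by $c>0$ and its outgoing weights by $1/c$.

The consequences follow by pairing the stationarity equation with the relevant weights. ∎

**Example A.2 (Equality of subdifferentials fails).** Assume (A2), and split $\Phi(w,a;x)=a\sigma(w^\top x)$ with coefficients $c_1,c_2>0$. At $a=1$ and $w\perp x\ne0$,
$$\partial^\circ\Phi=\{(\gamma x,0):\gamma\in[\beta,1]\},\qquad \partial^\circ\tilde\Phi=\{(c_1\gamma_1x,c_2\gamma_2x,0,0):\gamma_1,\gamma_2\in[\beta,1]\}.$$
The second set is two-dimensional, so it is not a linear image of the first. Yet the splitting preserves KKT points. The equality of subdifferentials in Theorems 4.5 and 4.8 of J. Zhang et al. (2025) therefore fails.

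**Example A.3 (A width-one layer).** Assume (A2), and take a fully-connected network with $m_{L-2}=1$. Each neuron of the last hidden layer has a scalar incoming weight $w$ and a scalar outgoing weight $a$. Replace it by two neurons with weights
$$\tfrac12(w+a,\;w+a)\qquad\text{and}\qquad\tfrac12(w-a,\;a-w).$$
At a KKT point $|w|=|a|$, so one new neuron equals the old one and the other is zero. This linear map thus agrees with some splitting at each KKT point, and preserves KKT points by Proposition 4.3.

It does not preserve the output. If $h_{L-2}=1$ and $(w,a)=(0,1)$, the old neuron contributes $0$ and the new pair contributes $(1-\beta)/4$.

## B Proofs from Section 4

### B.1 Proof of Proposition 4.3

Isometry follows from $C_l^\top C_l=I$. Each row of $C_l\ge0$ has at most one nonzero entry, so $\sigma_l(C_lz)=C_l\sigma_l(z)$. By induction, $\tilde z_l=C_lz_l$ and $\tilde h_l=C_lh_l$. The output is therefore preserved.

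**Step 1: Regular parameters.** For an input $x_k$, a layer $l$ and a column $p$, define the *patch* as the list of $p$-th columns of the matrices $h_{l-1}Q_{l,s}$. Append the constant $1$ if the layer has a bias.

Call $\theta$ *regular* if, for each such triple, either the patch vanishes near $\theta$, or every entry in column $p$ of $z_l$ is nonzero. Near a regular point, each $\Phi(\cdot;x_k)$ is a polynomial.

Almost every $\theta$ is regular. The zero set of a patch is semialgebraic, so its boundary is null. When the earlier layers make the patch nonzero, each entry of that column is a nonzero linear form in the parameters of layer $l$. By Fubini's theorem, the parameters at which such a form vanishes are a null set.

**Step 2: Gradients at regular parameters.** Fix a regular $\theta$, an input $x_k$ and a direction $\xi$ in the wide parameter space. Primes denote one-sided derivatives along $\xi$ at $T\theta$ for the wide network, and along $T^\top\xi$ at $\theta$ for the narrow one. Note that $(T^\top\xi)_{l,s}=C_l^\top\xi_{l,s}C_{l-1}$.

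We show by induction that $C_l^\top\tilde h_l'=h_l'$, which is trivial for $l=0$. The hypothesis for $l-1$ gives
$$\tilde z_l'=\sum_s\xi_{l,s}C_{l-1}h_{l-1}Q_{l,s}+\xi_l^{\rm bias}\mathbf 1^\top+C_l\sum_sW_{l,s}h_{l-1}'Q_{l,s}.$$
Hence $C_l^\top\tilde z_l'=z_l'$.

In a column whose patch vanishes near $\theta$, every term vanishes, so $\tilde h_l'$ and $h_l'$ vanish there. In any other column, every copy of a unit with positive coefficient has the same strict sign as that unit. It therefore has the same activation slope. This proves the claim in both cases.

At the output we get $\tilde\Phi'=\langle T\nabla\Phi(\theta;x_k),\xi\rangle$. In finite dimension, a locally Lipschitz function with a linear directional derivative is differentiable. Thus $\nabla\tilde G(T\theta)=T\nabla G(\theta)$.

**Step 3: Conclusion.** By (F1), limits along regular points and convex hulls give the stated inclusion. Applying $T$ to the stationarity equation shows that it preserves KKT points, with the same multipliers. ∎

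### B.2 Two lemmas on rank-one chains

Let $E_{l,s}(A)$ be the parameter whose only nonzero block is $W_{l,s}=A$. For unit vectors $v=(v_0,\dots,v_L)$ and positions $\mathbf s=(s_1,\dots,s_L)\in\prod_l S_l$, put
$$\Theta(v,\mathbf s)=\sum_{l=1}^LE_{l,s_l}(v_lv_{l-1}^\top).$$
In the fully-connected case we write $\Theta(v)$. We use the same notation for both networks.

Call $v$ *admissible* if each of $v_1,\dots,v_{L-1}$ is nonnegative or, when $\beta>0$, nonpositive. Let $\nu(v)$ count the nonpositive ones. Set $\rho(v)=\beta^{-\nu(v)/L}$, with $\rho(v)=1$ when $\nu(v)=0$.

**Lemma B.1 (One-sample KKT points).** The following hold for arbitrary widths.

1. Under (A2), if $v$ is admissible, then $\rho(v)\Theta(v,\mathbf s)$ is a KKT point for the sample $(v_0\delta_p,v_L)$, where $p=\sum_ls_l$.
2. Under (A2), in a fully-connected network, every KKT point for a sample $(x,y)$ with $\|x\|=1$ equals $\rho(v)\Theta(v)$ for an admissible $v$ with $v_0=x$ and $v_L=y$.
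3. If instead $\sigma(z)=z$, every such KKT point equals $\Theta(v)$ for unit vectors with $v_0=x$ and $v_L=y$.

*Proof.* (1) Write $\theta=\rho\,\Theta(v,\mathbf s)$, and let $\epsilon_l$ be the sign of $v_l$ for $l\ge1$. Consider the open set of parameters on which
$$\epsilon_1W_{1,t}v_0>0,\qquad \epsilon_l\epsilon_{l-1}W_{l,t}>0\quad(l\ge2)$$
for all positions $t$. Its closure contains $\theta$. On this set $\epsilon_lz_l\ge0$, so $\Phi=\beta^\nu F$, where $\beta^0=1$ and
$$F=\sum_{t_1+\dots+t_L=p}W_{L,t_L}\cdots W_{1,t_1}v_0 .$$
It follows that $v_L\Phi(\theta)=\beta^\nu\rho^L=1$ and $\beta^\nu\nabla F(\theta)\in\partial^\circ\Phi(\theta)$.

A term contributes to the derivative in layer $l$ at $\theta$ only if $t_k=s_k$ for all $k\ne l$. This forces $t_l=s_l$. Therefore $v_L\beta^\nu\nabla F(\theta)=\rho^{-2}\theta$, which is stationarity with $\lambda=\rho^2$.

(2) Since $y\Phi=1$, all hidden $z_l$ and $h_l$ are nonzero. By Lemma A.1, each $W_l$ has norm $\rho=\sqrt\lambda$ and rows parallel to $h_{l-1}$. Thus
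$$W_l=\rho\,\frac{z_l}{\|z_l\|}\,\frac{h_{l-1}^\top}{\|h_{l-1}\|}.\tag{1}$$
Balance at neuron $i$ gives $|\sigma(z_{l,i})|=|z_{l,i}|\,\|h_l\|/\|z_l\|$. All nonzero entries of $z_l$ therefore have the same nonzero activation slope. Since $\beta<1$, they have the same sign, which is positive if $\beta=0$.

So $v_l=z_l/\|z_l\|=h_l/\|h_l\|$ for hidden $l$ defines an admissible tuple. The equation $y\Phi=1$ reads $\rho^L\beta^\nu=1$.

(3) Equation (1) still holds. Now $h_l=z_l$ and $\rho^L=1$. ∎

Call a set $V\subseteq\mathbb S^{m-1}$ *rich* if either $m=1$ and $V=\{\pm1\}$, or $m\ge2$ and $V$ contains all $e_i$ and all $(e_i+e_j)/\sqrt2$ with $i\ne j$. Evaluating at these points gives three properties.

- **(R1)** An affine function that vanishes on $V$ is zero.
- **(R2)** A matrix that has every element of $V$ as an eigenvector is a multiple of $I$.
- **(R3)** If $\|Nv\|^2=c$ on $V$, then $N^\top N=cI$.

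Apply (R1) one variable at a time on a product of rich sets. It shows that distinct monomials of degree at most one in each vector $v_l$ are linearly independent. In particular, the points $\Theta(v)$ span the fully-connected parameter space.

**Lemma B.2 (Rigidity of chains).** Let $m_0,\dots,m_{L-2}\ge2$, and let each $V_l\subseteq\mathbb S^{m_l-1}$ be rich. Suppose $T$ is linear and, for every $v\in\prod_lV_l$, there are unit vectors $u_l$ with
$$T\Theta(v)=\Theta(u),\qquad u_0=v_0,\qquad u_L=v_L.$$
Then $u_l=C_lv_l$ for fixed matrices with $C_l^\top C_l=I$, and $T=T_C$.

*Proof.* The recursion $u_l=(T\Theta(v))_lu_{l-1}$ determines $u$ as a function of $v$.

**Step 1: Only neighbors can multiply $v_k$.** Let $k\le L-2$. Suppose $\phi$ is a scalar function such that $\phi(v)v_k$ is a linear function of $\Theta(v)$. We claim that $\phi$ is a linear function of $(v_{k-1},v_{k+1})$, with $v_{-1}$ omitted when $k=0$.

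Expand
$$\phi(v)v_k=\sum_i(v_{k-1})_iA_iv_k+\sum_i(v_{k+1})_iB_iv_k+\sum_\mu\mu(v)\,b_\mu .$$
Here $A_i,B_i,b_\mu$ are constant, and $\mu$ ranges over the entries of $v_jv_{j-1}^\top$ with $j\ne k,k+1$.

Fix $v_k$ and project onto $v_k^\perp$. The monomials in the remaining variables are independent, so $A_iv_k$, $B_iv_k$ and $b_\mu$ are all parallel to $v_k$. This holds for every $v_k\in V_k$. Since $m_k\ge2$, we get $b_\mu=0$. By (R2), the $A_i$ and $B_i$ are multiples of $I$. This proves the claim.

**Step 2: Propagation from the input.** We show by induction that, for $l\le L-1$,
$$u_l=\sum_{k\le l}N_{l,k}v_k\tag{2}$$
with constant matrices $N_{l,k}$. Such a representation is unique. Let $k(l)$ be the least $k$ with $N_{l,k}\ne0$. Equation (2) holds for $l=0$, with $k(0)=0$.

Assume (2) for some $l\le L-2$. In the identity $\|u_l\|^2=1$, take a difference in $v_k$ and then a difference in $v_j$, where $j\ne k$. This gives
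$$\langle N_{l,k}(v_k-v_k'),\,N_{l,j}(v_j-v_j')\rangle=0.$$
By (R1) such differences span, so $N_{l,k}^\top N_{l,j}=0$. Each $\|N_{l,k}v_k\|$ is then constant, and (R3) gives $N_{l,k}^\top N_{l,k}=c_kI$.

For $k=k(l)$ we have $c_k>0$ and
$$(T\Theta(v))_{l+1}N_{l,k}=u_{l+1}u_l^\top N_{l,k}=c_k\,u_{l+1}v_k^\top .$$
Step 1, applied to each row, shows that $u_{l+1}$ is linear in $(v_{k-1},v_{k+1})$. This proves (2) for $l+1$, and also
$$k(l+1)\le k(l)+1.\tag{3}$$

**Step 3: The condition at the output.** The row $v_Lu_{L-1}^\top$ is a linear function of $\Theta(v)$. No monomial $v_L(v_k)_i$ with $k<L-1$ occurs in $\Theta(v)$. Hence $k(L-1)=L-1$.

Together with $k(0)=0$ and (3), this forces $k(l)=l$ for every $l\le L-1$. So $u_l=C_lv_l$, and $C_l^\top C_l=I$ by (R3). Finally, $T$ and $T_C$ agree on the spanning set $\{\Theta(v)\}$. ∎

### B.3 Proof of Theorem 4.4

Proposition 4.3 gives $3\Rightarrow4$. Applying $T$ to the stationarity equation gives $4\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume condition 2, and let
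$$M=\prod_{l=0}^L\mathbb S^{m_l-1},\qquad M_+=\{v\in M:v_1,\dots,v_{L-1}\ge0\}.$$
We use the following continuation principle.

**(C)** If a polynomial is even or odd under $v\mapsto-v$ and vanishes on $M_+$, then it vanishes on $M$.

To see this, note that a sphere of positive dimension is a connected analytic manifold whose nonnegative part has nonempty interior. The identity thus extends to each such sphere in turn. If $m_{L-1}=1$, the symmetry $v\mapsto-v$ covers the remaining value $v_{L-1}=-1$.

**Step 1: Fully-connected networks.** By Lemma B.1, for each $v\in M_+$ there is an admissible $u$ with
$$T\Theta(v)=\rho(u)\Theta(u),\qquad u_0=v_0,\qquad u_L=v_L.$$
The number $\rho(u)=\|(T\Theta(v))_1\|$ is continuous in $v$ and takes finitely many values. It is therefore constant on each of the two connected pieces $v_L=\pm1$ of $M_+$.

Changing $v_L$ changes $(T\Theta(v))_1$ by a matrix that does not depend on $v_0$, but whose rows are parallel to $v_0$. Since $m_0\ge2$, this matrix is zero. Thus $\rho(u)$ is a single constant $\kappa\ge1$.

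Define odd polynomials by $u_0(v)=v_0$ and $u_l(v)=\kappa^{-1}(T\Theta(v))_lu_{l-1}(v)$. On $M_+$ they are the vectors above. By (C), the identities
$$\kappa^{-1}T\Theta(v)=\Theta(u),\qquad\|u_l\|^2=1,\qquad u_L=v_L$$
hold on $M$. Lemma B.2 now gives $T=\kappa T_C$, with $u_l=C_lv_l$ and $C_l^\top C_l=I$.

If $\beta=0$, then $\kappa=1$ by the definition of admissibility. If $\beta>0$, take a narrow KKT point with $\nu=L-1$. Its layers have norm $\beta^{-(L-1)/L}$, the largest value that Lemma B.1(2) allows in either network. Since $T$ multiplies layer norms by $\kappa$, we again get $\kappa=1$.

It follows that $\nu(u)=0$ for every $v\in M_+$. So $C_l$ maps nonnegative vectors to nonnegative vectors, and $T$ is a splitting.

**Step 2: The corner of a convolutional network.** Let $s_l^*$ be the lexicographically largest element of $S_l$, and put $p^*=\sum_ls_l^*$. This is the only way to write $p^*$ as a sum with one term from each $S_l$.

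On the input $v_0\delta_{p^*}$, the output therefore equals that of the fully-connected network with weights $W_{l,s_l^*}$ and input $v_0$. It does not depend on the other blocks. The KKT points for this input are thus the fully-connected ones, with all other blocks zero.

The blocks of $T\Theta(v,\mathbf s^*)$ at other positions consequently vanish on $M_+$, and by (C) on $M$. By spanning, $T$ maps parameters supported on $\mathbf s^*$ to parameters supported on $\mathbf s^*$. Step 1 applies to this restriction. It yields nonnegative matrices $C_l$ with orthonormal columns such that
$$TE_{l,s_l^*}(A)=E_{l,s_l^*}(C_lAC_{l-1}^\top)\quad\text{for all }l\text{ and }A.\tag{4}$$

**Step 3: Other filter positions stay in their layer.** Fix $l$ and $s\in S_l$. For $v\in M$, put
$$u_k=C_kv_k,\qquad X=TE_{l,s}(v_lv_{l-1}^\top),\qquad \eta=X+\sum_{k\ne l}E_{k,s_k^*}(u_ku_{k-1}^\top).$$
Let $p=s+\sum_{k\ne l}s_k^*$. By (4) and Lemma B.1(1), $\eta$ is a KKT point for $(v_0\delta_p,v_L)$ whenever $v\in M_+$. Its layers have equal norms, so for $k\ne l$,
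$$1+2u_k^\top X_{k,s_k^*}u_{k-1}+\|X_k\|^2=\|X_l\|^2 .$$
By (C), this holds on $M$. Negating $v_0,\dots,v_{l-1}$ negates $X$ and fixes $u_ku_{k-1}^\top$ for $k\ne l$. Averaging the two identities gives
$$1+\|X_k\|^2=\|X_l\|^2\qquad(k\ne l).\tag{5}$$

From now on take $v\in M_+$. We find one $k\ne l$ with $X_k=0$.

- Suppose $l\ge2$. By Lemma A.1(2), all rows in $\eta_1$ are parallel to $v_0$, and hence so are those in $X_1$. But $X$ does not depend on $v_0$. Thus $X_1=0$.
- Suppose $l=1$. Then $X$, the layers $\eta_1,\dots,\eta_{L-1}$ and the multiplier $\lambda=\|\eta_1\|^2$ do not depend on $v_L$. By Lemma A.1(1), $\eta_{L,t}=\lambda v_L\tilde h_{L-1}(t)^\top$ is odd in $v_L$. So is $\eta_L-X_L$. Thus $X_L=0$.

Equation (5) now gives $\|X_l\|=1$, and then $X_k=0$ for all $k\ne l$.

**Step 4: Identifying the remaining layer.** Put $q=\sum_{k>l}s_k^*$. The layers of $\eta$ below $l$ give $\tilde h_{l-1}=u_{l-1}\delta_{q+s}$. Hence
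$$z:=\tilde z_l(q)=X_{l,s}u_{l-1},\qquad\|z\|\le1.$$
If $l=L$, the active margin constraint says $z=u_L$.

If $l<L$, the margin is obtained by applying $\sigma$ to $u_l^\top\sigma(z)$ a total of $L-1-l$ times. It equals one, so $u_l^\top\sigma(z)=1$. Since $\|\sigma(z)\|\le\|z\|\le1$, we get $\sigma(z)=u_l$ and $\|\sigma(z)\|=\|z\|$. Because $\beta<1$, this forces $z=u_l$.

In both cases $X_{l,s}u_{l-1}=u_l$ and $\|X\|=1$. Equality in the Cauchy–Schwarz inequality gives $X=E_{l,s}(u_lu_{l-1}^\top)$. The matrices $v_lv_{l-1}^\top$ with $v\in M_+$ span $\mathbb R^{m_l\times m_{l-1}}$. So (4) holds at every filter position, and $T=T_C$. ∎

### B.4 Proof of Theorem 4.7

Write $K(\mathcal D)$ and $\tilde K(\mathcal D)$ for the two sets of KKT points. Both are closed. Indeed, the multipliers are locally bounded by Lemma A.1, and (F1) lets us pass to limits.

**Step 1: Rescaling.** Both networks satisfy $\Phi(t\theta;t^{-L}x)=\Phi(\theta;x)$ for $t>0$. Multiplying all inputs by $t^{-L}$ therefore multiplies both KKT sets by $t$. It follows that
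$$T_t(\theta)=T(t\theta)/t$$
is KKT point preserving for every $t>0$.

For a corner sample from Step 2 of Appendix B.3, Lemma B.1 shows that $K$ is nonempty and $\tilde K$ is bounded. Letting $t\to0$ in $T(t\theta)\in t\tilde K$ gives $T(0)=0$. Hence $T_t(\theta)\to T_0\theta$ for every $\theta$.

By closedness, $T_0$ is KKT point preserving. By Theorem 4.4, it is a splitting. For $\theta\in K(\mathcal D)$, the required path is $t\mapsto T_t(\theta)$ on $[0,1]$.

**Step 2: The norm.** It remains to show that the norm is constant on each connected component of $\tilde K(\mathcal D)$. We use the standard Sard-type argument.

The set is semialgebraic by (F1), (F3) and Carathéodory's theorem. By (F3) and continuity, it suffices to consider a $\mathcal C^1$ curve $\eta(t)$ in it, defined on an open interval. By (F2), for almost every $t$,
$$\frac{d}{dt}\tfrac12\|\eta(t)\|^2=\sum_k\lambda_k(t)\,\frac d{dt}\tilde q_k(\eta(t)).$$
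If $\lambda_k(t)>0$, the function $\tilde q_k\circ\eta\ge1$ attains its minimum at $t$, so its derivative there is zero. The sum vanishes, and we conclude that $\|T(\theta)\|=\|T_0\theta\|=\|\theta\|$. ∎

### B.5 Proof of Theorem 4.8

Permutations are orthogonal symmetries of the network, and so are sign flips when $\sigma$ is odd. Since $\sigma(0)=0$, a neuron with zero incoming and outgoing weights has zero gradient and does not affect the other neurons. The listed maps therefore preserve KKT points. Conversely, let $T$ be linear and KKT point preserving.

**Step 1: A linear limit.** Put $a=\sigma'(0)$. For $t>0$, define
$$\Phi_t(\theta;x)=\Phi\big(\theta/(at);\,at^Lx\big),$$
and define $\tilde\Phi_t$ likewise. The KKT sets of both networks are rescaled by the same factor, so $T$ is KKT point preserving from $\Phi_t$ to $\tilde\Phi_t$.

These networks have activation $z\mapsto\sigma(t^{L-l}z)/(at^{L-l})$ in layer $l$. As $t\to0$, they converge locally in $\mathcal C^1$ to the linear networks $\Phi_0$ and $\tilde\Phi_0$.

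Take $V_0=\mathbb S^{m_0-1}$ and $V_L=\{\pm1\}$. For hidden $l$, let $V_l$ consist of the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ with $i\neq j$. Fix $v\in\prod_lV_l$ and the sample $(v_0,v_L)$, and consider parameters of the form
$$W_l=\rho_lv_lv_{l-1}^\top .$$
The nonzero entries of each hidden $v_l$ are equal, and $\sigma(0)=0$. Thus both the forward and the backpropagated vectors in layer $l$ are multiples of $v_l$. At these parameters, the gradient of $\Phi_t$ lies in the same $L$-dimensional subspace.

For small $t$, let $\rho(t)$ minimize $\|\rho\|^2$ over $\rho\ge0$ subject to $v_L\Phi_t\ge1$. For each $\varepsilon>0$, the point $(1+\varepsilon)\mathbf 1$ is feasible once $t$ is small. So $\rho(t)$ is bounded, and every limit point satisfies $\|\rho\|^2\le L$ and $\prod_l\rho_l\ge1$. The AM–GM inequality gives $\rho(t)\to\mathbf 1$.

The constraint has nonzero gradient near $\mathbf 1$, so the Lagrange condition holds at $\rho(t)$. Because the full gradient lies in the subspace, the corresponding parameter $\theta(t)$ is a KKT point for $\Phi_t$. Moreover, $\theta(t)\to\Theta(v)$.

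The points $T\theta(t)$ are KKT points for $\tilde\Phi_t$. Their limit $T\Theta(v)$ has margin one for $\tilde\Phi_0$. By homogeneity, the gradient of $\tilde\Phi_0$ there is nonzero, so the multipliers converge. Hence $T\Theta(v)$ is a KKT point for $\tilde\Phi_0$. Lemmas B.1(3) and B.2 give $T=T_C$ with $C_l^\top C_l=I$.

**Step 2: The entries of $C_l$.** Return to the original networks, at the KKT points $\theta(t)/(at)$ and $T\theta(t)/(at)$. Consider a neuron with incoming weights $w$, outgoing weights $o\ne0$, preactivation $z$ and activation $h$. One-sample stationarity gives
$$\|w\|^2=\lambda y\,z\sigma'(z)\,\frac{\partial\Phi}{\partial h},\qquad\|o\|^2=\lambda y\,\sigma(z)\,\frac{\partial\Phi}{\partial h}.$$
So $\|w\|^2/\|o\|^2=\chi(z)$, where $\chi(z)=z\sigma'(z)/\sigma(z)$. If $a_Nz^N$ is the first nonlinear term in the Taylor series of $\sigma$, then
$$\chi(z)=1+(N-1)\frac{a_N}{a}z^{N-1}+O(z^N).\tag{6}$$

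Let $c=(C_l)_{ij}\ne0$ for a hidden layer $l$, and choose $v_l=e_j$. Narrow neuron $j$ and wide neuron $i$ both have the ratio $\rho_l(t)^2/\rho_{l+1}(t)^2$. Their preactivations are
$$z=t^{L-l}(1+o(1)),\qquad\tilde z=c\,t^{L-l}(1+o(1)).$$
Thus $\chi(z)=\chi(\tilde z)$, and (6) gives $c^{N-1}=1$. Every nonzero entry of $C_l$ is therefore $\pm1$. By orthonormality, the columns are distinct standard basis vectors up to sign.

**Step 3: Signs.** Suppose an entry $-1$ occurs, and take the first layer containing one. The earlier layers only permute neurons and add zero neurons, so $\tilde z=-z$ exactly. Then $\chi(-z)=\chi(z)$ along a sequence of nonzero points tending to zero. By analyticity, this holds near zero.

The logarithmic derivative of $\sigma(-z)/\sigma(z)$ is $(\chi(-z)-\chi(z))/z=0$. The ratio is therefore constant near zero, and equals its limit $-1$. By analyticity, $\sigma$ is odd. ∎

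## C Proofs from Section 5

### C.1 Proof of Theorem 5.1

**Part 1.** Apply Proposition 4.3 to $G=\mathcal L$. For almost every $t$,
$$\frac d{dt}T\theta(t)\in-T\,\partial^\circ\mathcal L(\theta(t))\subseteq-\partial^\circ\tilde{\mathcal L}(T\theta(t)).$$
The isometry $T$ commutes with normalization and is a homeomorphism onto a closed subspace. This gives the statement about $\omega$-limit sets.

**Part 2.** Let $\theta$ be a KKT point for one sample, with margin function $q$. Then $q(\theta)=1$ and $\theta\in\lambda\,\partial^\circ q(\theta)$ for some $\lambda>0$. Since $\ell'<0$, (F1) and homogeneity give
$$\partial^\circ(\ell\circ q)=\ell'(q)\,\partial^\circ q,\qquad\partial^\circ q(r\theta)=r^{L-1}\partial^\circ q(\theta)\quad(r>0).$$
Let $r$ solve
$$\dot r=-\ell'(r^L)\,r^{L-1}/\lambda,\qquad r(0)=1.$$
The right side is smooth, positive and bounded on $[1,\infty)$. So $r$ is defined for all $t\ge0$ and increases to infinity. By construction, $r(t)\theta$ is a trajectory.

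Put $\eta=T\theta\ne0$ and $\gamma=\tilde q(\eta)$. Since $r(t)\eta$ is also a trajectory, for almost every $t$ we have
$$\eta\in\mu(t)\,\partial^\circ\tilde q(\eta),\qquad\mu(t)=\lambda\,\frac{\ell'(\gamma\,r(t)^L)}{\ell'(r(t)^L)}>0.$$
Pairing with $\eta$ and using Lemma A.1(1) gives $\|\eta\|^2=L\gamma\,\mu(t)$. Hence $\gamma>0$ and $\mu$ is constant.

For both losses, $-\ell'(z)\sim e^{-z}$ as $z\to\infty$. A positive constant value of $\mu$ therefore forces $\gamma=1$, so $\eta$ is a KKT point. Condition 2 of Theorem 4.4 holds, and $T$ is a splitting. ∎
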